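# A short proof of variance reduction for antithetic simulation of lattice discrete-time Markov chains with affine rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic simulation, Variance reduction, Tau-leaping, Antithetic sampling, Law of total covariance

## Abstract

We give a short, self-contained proof of the main analytical results of Maginnis, West and Dullerud on antithetic simulation of Markov chains driven by additive Poisson noise. As in their theorems, the rates are nonnegative, the relevant second moments are finite, and the state is not truncated. One conditioning step gives both their covariance recursion for general rates and the sign of its noise term. For affine rates, each step of the recursion applies a map $C\mapsto BCB^\top$ and adds a negative semidefinite matrix. It follows by induction that antithetic pairs with deterministic or uncorrelated initial states never give a larger mean-square error than independent paths. The original proof of this conclusion assumes a further condition on all powers of a linear operator. We do not use that condition, and we show that it always holds.

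## 1. Introduction

The aim of this note is to simplify the analysis of antithetic simulation for lattice discrete-time Markov chains (lattice DTMCs), such as those produced by tau-leaping [2]. The method, due to Maginnis, West and Dullerud [1,3], drives one path with uniform variates $U$ and a second with $1-U$. The main result of [1] has three parts:

- a recursion for the covariance between the two paths, for general rates [1, Theorem 3];
- nonpositivity of the noise coefficients in that recursion [1, Theorem 5];
- for affine rates, uncorrelated initial states and an additional algebraic condition, a mean-square error (MSE) no larger than that of independent, identically distributed (iid) sampling [1, Corollary 2].

We prove all three, the last without the algebraic condition.

The only earlier treatments known to us are [1] and its conference precursor [3]. In [1], the covariance is expanded term by term for one channel, and products of distinct channels are treated afterwards. The sign comes from a lemma whose proof is omitted and rests on a result of Whitt [4]. The affine case is then handled through a linear operator, a cone and a half-space of symmetric matrices, which leaves a condition to be checked for each model. Our simplification is to keep the conditional mean of a step in one piece. The recursion is then the law of total covariance, and its affine form visibly preserves negative semidefiniteness.

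The ingredients are not new. Centering the Poisson counts and conditioning on the current pair of states are both done in [1]. The double integral that gives the sign is the classical proof of Chebyshev's inequality for monotone functions [5]. The covariance update $C\mapsto BCB^\top+Q$ is familiar from linear filtering [6].

Antithetic variates go back to Hammersley and Morton [7]. For Markov chains, Frigessi, Gåsemyr and Rue [8] proved variance reduction for monotone observables of attractive Gibbs samplers, and also treated Gaussian targets. Craiu and Meng [9] extended the monotone result to general nondecreasing update maps, whereas here no monotonicity in the state is assumed. For Langevin chains with affine drift and state-independent Gaussian noise, Farell [10] computes ensemble covariances by propagating the noise through the drift matrix. Formula (12) below is an analog for state-dependent Poisson noise. The continuous-time version of the algorithm [11] is not considered here.

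The note proceeds as follows. Section 2 defines the chains and the error measure, and Section 3 recalls the antithetic construction. Section 4 contains the proofs. Section 5 uses two examples to mark the limits of the hypotheses, and is not needed for the proofs.

## 2. Setting and definitions

Fix jump vectors $\nu^1,\dots,\nu^I\in\mathbb Z^D$ and rate functions $\lambda^1,\dots,\lambda^I$. A lattice DTMC evolves by

$$X_{t+1}=X_t+\sum_{i=1}^I S_t^i\,\nu^i, \tag{1}$$

where, given the past, the counts $S_t^i\sim\mathrm{Pois}(\lambda^i(t,X_t))$ are independent. This is equation (8) of [1]. For it to be defined, the rates must be nonnegative at every state the chain can reach, which we assume throughout. The conditional mean of one step from $x$ is

$$f_t(x):=x+\sum_{i=1}^I\lambda^i(t,x)\,\nu^i. \tag{2}$$

For random vectors, write $\operatorname{Cov}(V,W)=\mathbb E[(V-\mathbb EV)(W-\mathbb EW)^\top]$ and $\operatorname{Var}(V)=\operatorname{Cov}(V,V)$. We write $A\preceq A'$ if $A'-A$ is symmetric positive semidefinite. The pathwise error of an unbiased estimator $\Psi=(\Psi_t)_{t=0}^T$ of the mean path is

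$$\mathrm{MSE}(\Psi):=\sum_{t=0}^T\mathbb E\|\Psi_t-\mathbb EX_t\|_2^2=\sum_{t=0}^T\operatorname{tr}\operatorname{Var}(\Psi_t). \tag{3}$$

## 3. Antithetic sample paths and mean estimators

We recall Algorithm 1 of [1]. Let $F_\lambda$ be the distribution function of $\mathrm{Pois}(\lambda)$, and let $F_\lambda^{-1}(u)=\inf\{q:F_\lambda(q)\ge u\}$, which is nondecreasing in $u$. Take initial states $X_0^{(1)},X_0^{(2)}$, each distributed as $X_0$. Independently of this pair, take iid variables $U_t^i\sim\mathrm{Unif}(0,1)$. For $r\in\{1,2\}$, put $\lambda_t^{i,(r)}:=\lambda^i(t,X_t^{(r)})$ and

$$S_t^{i,(1)}=F^{-1}_{\lambda_t^{i,(1)}}(U_t^i),\qquad S_t^{i,(2)}=F^{-1}_{\lambda_t^{i,(2)}}(1-U_t^i),\qquad X_{t+1}^{(r)}=X_t^{(r)}+\sum_{i=1}^IS_t^{i,(r)}\nu^i. \tag{4}$$

The variables $1-U_t^i$ are also iid uniform, so both paths have the law of (1). Define

$$C_t:=\operatorname{Cov}(X_t^{(1)},X_t^{(2)}),\qquad \xi_t^{i,(r)}:=S_t^{i,(r)}-\lambda_t^{i,(r)},\qquad c_t^i:=\mathbb E\big[\xi_t^{i,(1)}\xi_t^{i,(2)}\big].$$

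For even $M$, let $\Psi^M$ be the average of the $M$ paths in $M/2$ independent antithetic pairs, and let $\widetilde\Psi^M$ be the average of $M$ iid paths. Both are unbiased. When $X_t$ has a finite second moment,

$$\operatorname{Var}(\Psi_t^M)=\frac1{2M}\operatorname{Var}\big(X_t^{(1)}+X_t^{(2)}\big)=\operatorname{Var}(\widetilde\Psi_t^M)+\frac{C_t+C_t^\top}{2M}. \tag{5}$$

## 4. Analytical results for antithetic pairs

We use the law of total covariance: for square-integrable $V,W$ and any random vector $Z$,

$$\operatorname{Cov}(V,W)=\operatorname{Cov}\big(\mathbb E[V\mid Z],\mathbb E[W\mid Z]\big)+\mathbb E\big[\operatorname{Cov}(V,W\mid Z)\big]. \tag{6}$$

The first result allows nonlinear rates.

**Theorem 1.** *Let $X^{(1)},X^{(2)}$ be given by (4). Fix $t\ge0$, and suppose that $X_t$ and each $\lambda^i(t,X_t)$ have finite second moments. Then so does $X_{t+1}$, and*

$$C_{t+1}=\operatorname{Cov}\big(f_t(X_t^{(1)}),f_t(X_t^{(2)})\big)+\sum_{i=1}^Ic_t^i\,\nu^i\nu^{i\top},\qquad\text{with every } c_t^i\le0. \tag{7}$$

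**Proof.** A $\mathrm{Pois}(\lambda)$ variable has second moment $\lambda+\lambda^2$, so the counts and $X_{t+1}$ are square integrable. By (2) and (4),

$$X_{t+1}^{(r)}=f_t(X_t^{(r)})+\sum_{i=1}^I\xi_t^{i,(r)}\nu^i.$$

Condition on $Z=(X_t^{(1)},X_t^{(2)})$, which is independent of $(U_t^1,\dots,U_t^I)$. Then $\xi_t^{i,(1)}=g_i(U_t^i)$ and $\xi_t^{i,(2)}=h_i(U_t^i)$, where $g_i$ is nondecreasing, $h_i$ is nonincreasing, and both are square integrable on $(0,1)$ with integral zero.

Thus $X_{t+1}^{(r)}$ has conditional mean $f_t(X_t^{(r)})$. Since distinct channels use independent uniforms, the conditional covariance of $X_{t+1}^{(1)}$ and $X_{t+1}^{(2)}$ is $\sum_i\mathbb E[\xi_t^{i,(1)}\xi_t^{i,(2)}\mid Z]\,\nu^i\nu^{i\top}$. Now (6) gives the identity in (7). For the sign, take expectations in

$$\mathbb E\big[\xi_t^{i,(1)}\xi_t^{i,(2)}\mid Z\big]=\int_0^1g_ih_i\,du=\frac12\int_0^1\!\!\int_0^1\big(g_i(u)-g_i(v)\big)\big(h_i(u)-h_i(v)\big)\,du\,dv\le0. \tag{8}$$

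Here the second equality uses the zero integrals, and the inequality uses the opposite monotonicity. □

Theorem 1 contains Theorems 3 and 5 of [1]. Indeed, by (2) and bilinearity, the first term on the right of (7) equals

$$C_t+\sum_i\nu^i\operatorname{Cov}(\lambda_t^{i,(1)},X_t^{(2)})+\sum_i\operatorname{Cov}(X_t^{(1)},\lambda_t^{i,(2)})\,\nu^{i\top}+\sum_{i,j}\nu^i\nu^{j\top}\operatorname{Cov}(\lambda_t^{i,(1)},\lambda_t^{j,(2)}),$$

which turns (7) into equation (14) of [1]. The moment hypothesis is implicit there in the use of these covariances. Inequality (8) does not need it, so $c_t^i\le0$ whenever $c_t^i$ is defined.

For affine rates, variance reduction follows at once.

**Theorem 2.** *Let $X^{(1)},X^{(2)}$ be given by (4). Suppose that $X_0$ has a finite second moment and that the rates are*

$$\lambda^i(t,x)=\big(a^i(t)+\kappa^{i\top}x\big)\tau, \tag{9}$$

*with $\kappa^i\in\mathbb R^D$ and $\tau>0$, and are nonnegative at all reachable states. Put $B:=I_D+\tau\sum_i\nu^i\kappa^{i\top}$. Then, for every $t\ge0$,*

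$$C_{t+1}=BC_tB^\top+\sum_{i=1}^Ic_t^i\,\nu^i\nu^{i\top}. \tag{10}$$

*If also $C_0=0$, as for a deterministic initial state, then for all $t$, all $T$ and all even $M$,*

$$C_t\preceq0,\qquad\operatorname{Var}(\Psi_t^M)\preceq\operatorname{Var}(\widetilde\Psi_t^M),\qquad\mathrm{MSE}(\Psi^M)\le\mathrm{MSE}(\widetilde\Psi^M). \tag{11}$$

**Proof.** Affine functions of a square-integrable vector are square integrable, so by induction Theorem 1 applies at every $t$. Since $f_t(x)=Bx+\tau\sum_ia^i(t)\nu^i$, identity (7) becomes (10). If $C_t\preceq0$, then $C_{t+1}$ is symmetric and, for every $w\in\mathbb R^D$,

$$w^\top C_{t+1}w=(B^\top w)^\top C_t(B^\top w)+\sum_{i=1}^Ic_t^i\,(w^\top\nu^i)^2\le0.$$

Hence $C_0=0$ gives $C_t\preceq0$ for all $t$. The other two inequalities follow from (5) and (3). □

Theorem 2 contains Corollaries 1 and 2 of [1], so all three parts of the main result are now proved. Iterating (10) from $C_0=0$ also gives the size of the gain:

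$$\mathrm{MSE}(\widetilde\Psi^M)-\mathrm{MSE}(\Psi^M)=\frac1M\sum_{0\le s<t\le T}\ \sum_{i=1}^I|c_s^i|\,\big\|B^{t-1-s}\nu^i\big\|_2^2. \tag{12}$$

**Remark 1.** The additional hypothesis of [1, Corollary 2] is condition (ii) of [1, Proposition 1]. It requires $\operatorname{tr}\mathcal L^t(R)\le0$ for all $t\ge1$ and all $R=\sum_ic^i\nu^i\nu^{i\top}$ with $c^i\le0$, where $\mathcal L$ is the linear part of the affine recursion. That operator factors as $\mathcal L(A)=BAB^\top$. Hence $\operatorname{tr}\mathcal L^t(R)=\sum_ic^i\|B^t\nu^i\|_2^2\le0$, and the condition always holds.

**Remark 2.** The proofs use the Poisson law only through its mean and a bound on its second moment. They remain valid if any count is instead drawn by inversion from another law, depending on $(t,x)$, with mean $\lambda^i(t,x)$ and variance at most $\lambda^i(t,x)$. This includes binomial laws.

## 5. Example systems

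### 5.1. Affine gene expression and the boundary

In the model of [1, Section 5.1], the state $(x_1,x_2)$ counts mRNA and protein molecules. The jump vectors are $e_1,-e_1,e_2,-e_2$, where $e_1,e_2$ are the coordinate vectors. The respective rates are $k_rV\tau$, $\gamma_r\tau x_1$, $k_p\tau x_1$ and $\gamma_p\tau x_2$. Thus

$$B=\begin{pmatrix}1-\gamma_r\tau&0\\k_p\tau&1-\gamma_p\tau\end{pmatrix},$$

and the $4\times4$ matrix analyzed in [1] is $B\otimes B$. The algebraic condition is verified there for $\gamma_r\tau,\gamma_p\tau\le1$. By Remark 1, it holds for all parameter values.

The boundary is a separate matter. A Poisson decay count can exceed the population, and the simulations in [1] then reset the negative coordinate to zero. The resulting chain does not satisfy (1), so it lies outside the hypotheses of both the theorems of [1] and ours. We make no claim about its MSE.

In fact, truncation can destroy (7). Take $D=I=1$, $\nu^1=-1$, $\lambda^1(t,x)=x\ln2$ and $X_0=1$. Almost surely, exactly one of the two antithetic counts at time $0$ vanishes. The truncated states therefore have covariance $-1/4$, while the right side of (7) is $-(\ln2)^2$.

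Binomial leaping [12,13] avoids this problem. Suppose $\gamma_r\tau,\gamma_p\tau\le1$, and draw the two decay counts by inversion from $\mathrm{Bin}(x_1,\gamma_r\tau)$ and $\mathrm{Bin}(x_2,\gamma_p\tau)$. From any fixed nonnegative initial state, this chain stays nonnegative without truncation. By Remark 2, it satisfies (11) and (12).

### 5.2. A nonlinear system without variance reduction

The affine hypothesis cannot simply be dropped from (11). Take $D=I=2$, $X_0=0$, $T=2$ and

$$\nu^1=e_1,\quad\lambda^1(t,x)=1,\qquad\nu^2=e_2,\quad\lambda^2(t,x)=10\,|x_1-t|.$$

Then $X_1^{(r)}=(S^{(r)},0)$, where $S^{(1)},S^{(2)}$ are antithetic $\mathrm{Pois}(1)$ variables, and $f_1(X_1^{(r)})=(S^{(r)}+1,\,10|S^{(r)}-1|)$.

Since $1/e<1/2$, the two counts cannot both vanish. Since $1-2/e<1/e$, if one is at least $2$ then the other vanishes. Therefore

$$|S^{(1)}-1|\,|S^{(2)}-1|=(S^{(1)}-1)^++(S^{(2)}-1)^+.$$

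We have $\mathbb E(S^{(r)}-1)^+=\mathbb P(S^{(r)}=0)=1/e$ and $\mathbb E|S^{(r)}-1|=2/e$, so

$$\operatorname{Cov}\big(|S^{(1)}-1|,|S^{(2)}-1|\big)=\frac2e-\frac4{e^2}>0.19.$$

The Cauchy–Schwarz inequality gives $|c_t^i|\le\mathbb E\lambda^i(t,X_t)$, so $c_0^1,c_1^1\ge-1$ and $c_1^2\ge-10$. By (7),

$$\operatorname{tr}C_1+\operatorname{tr}C_2=2c_0^1+c_1^1+c_1^2+100\Big(\frac2e-\frac4{e^2}\Big)>6.$$

By (3) and (5), the antithetic estimator has strictly larger MSE than the iid estimator.

## 6. Conclusions

For the untruncated chain (1) with finite second moments, we obtained the covariance recursion of [1] and the sign of its noise term from one conditioning step. For affine rates and uncorrelated initial states, one induction then gave variance reduction in the semidefinite order, with no algebraic condition left to verify. Section 5.2 shows that a corresponding guarantee for nonlinear rates needs further hypotheses.
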